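# Optimal Variance and Gradient Certificates for Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a regressor from the variance and gradient of its output under Gaussian noise. The certificates of Zhang and Frank (2026) are tight for the Gaussian average, but another predictor might certify more from the same statistics. We determine exactly how much more. At relative radius $r=R/\sigma$, the factor $e^{r^2}$ in both of their closed-form bounds can be replaced by the reciprocal of the minimum mean-square error of a random sign observed in Gaussian noise. No defense does better. The remainder in the gradient certificate falls from order $r^2$ to order $r^3$, and the same constants hold for any number of outputs in Euclidean norm. For covariance ellipsoids with $k$ outputs we also find the exact constant. There, Gaussian averaging is asymptotically optimal below radius $\sigma\sqrt{2\log k}$ and suboptimal above it. Finally, we find the narrowest interval that a translation-equivariant defense can certify from the variance.

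## 1 Introduction

A regression network can be accurate on natural inputs and still change its output sharply under a small perturbation. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) addresses this by evaluating the base model $f$ on noisy inputs and aggregating the results. Its guarantees depend on a few statistics of the noisy outputs, so they apply to any architecture.

For regression, Zhang and Frank (2026) deploy the Gaussian average $g(z)=\mathbb E f(z+e)$, where $e\sim\mathcal N(0,\sigma^2I)$. Write $C=\operatorname{Var}f(z+e)$, $G=\nabla g(z)$ and $r=R/\sigma$. Their Proposition 5.1 and Corollary 5.4 bound $|g(z+\delta)-g(z)|$, for $\|\delta\|\le R$, by

$$\sqrt{C(e^{r^2}-1)}\qquad\text{and}\qquad R\|G\|+\sqrt{C-\sigma^2\|G\|^2}\,\sqrt{e^{r^2}-1-r^2}. \tag{1}$$

Both bounds are attained, so no further analysis of $g$ can improve them. This leaves open which part of (1) is forced by the statistics and which part comes from the choice to average.

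In this work, we optimize over the deployed predictor as well. For a standard normal variable $\xi$, define

$$m(r)=e^{-r^2/2}\,\mathbb E\operatorname{sech}(r\xi),\qquad K(r)=\frac1{m(r)},\qquad \kappa(r)=K(r)-1-r^2. \tag{2}$$

Here $m(r)$ is the minimum mean-square error in estimating a uniform sign $S$ from $rS+\xi$. We prove that **the best guarantee on the distance from the attacked prediction to $g(z)$ is exactly (1) with $e^{r^2}$ replaced by $K(r)$**. A single defense attains it for all values of $(C,G)$, and the lower bound allows full knowledge of $f$ and unlimited computation. The improvement is strict for every $r>0$, and

$$\kappa(r)=\tfrac23r^6+O(r^8)\quad(r\to0),\qquad K(r)\sim\sqrt{2/\pi}\;r\,e^{r^2/2}\quad(r\to\infty). \tag{3}$$

With several outputs, the answer depends on the shape of the certified set. Euclidean balls have the same constants as scalars. Covariance ellipsoids have a larger constant, which we compute exactly and which tends to that of (1) as the number of outputs grows. It follows that, in high dimension, only nonlinear defenses can improve appreciably on (1). We also solve the variance problem when the certified interval need not be centered at $g(z)$.

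## 2 Related Work

**Higher-order and regression certificates.** Mohapatra et al. (2020) and Levine et al. (2020) introduced gradient information for smoothed classifiers. Zhang and Frank (2026), the closest work to ours, developed the variance and gradient theory for regression. Other regression defenses aggregate by the median (Chiang et al., 2020), a trimmed mean (Rekavandi et al., 2024), or an enclosing ball (Kumar and Goldstein, 2021). Each of these works analyzes a chosen predictor.

Median smoothing and Cantelli's inequality already give the variance bound $\sqrt{C\,\Phi(r)/\Phi(-r)}$. This has the optimal exponential rate as $r\to\infty$. It is, however, asymptotically $\sqrt\pi$ times too large, and it does not vanish as $r\to0$. Our explicit defenses use the quantile comparison of Chiang et al. with optimally chosen weights.

**Optimal recovery and Gaussian geometry.** Two-point lower bounds and intersections of feasible sets are standard in optimal recovery (Donoho, 1994). Strong data-processing constants are also attained on two points (Ordentlich and Polyanskiy, 2020), and our scalar variance constant is a quantity of that kind. For Euclidean outputs we adapt the classical proof of Kirszbraun's theorem (Kirszbraun, 1934; Schoenberg, 1953). For ellipsoids we use the product inequality and tilting argument from Mulgund's (2026) proof of the weak simplex conjecture, with an extra step for unequal weights. The threshold $\sqrt{2\log k}$ is the freezing point of the random energy model (Derrida, 1981). The hard function in Section 5.4 is Pitman's (1939) estimator on a lattice.

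## 3 Preliminaries

**Notation and Setup.** Let $p_z$ be the density of $\mathcal N(z,\sigma^2I_d)$. Let $\mathcal F_k$ consist of the Borel maps $f:\mathbb R^d\to\mathbb R^k$ that are square integrable under every $p_z$. Define

$$g(z)=\mathbb E_{p_z}f,\qquad C(z)=\operatorname{Cov}_{p_z}f,\qquad G(z)=\sigma^{-2}\,\mathbb E_{p_z}[f(x)(x-z)^\top].$$

Then $G$ is the Jacobian of $g$. The matrix $V=C-\sigma^2GG^\top$ is the covariance of the residual $f(x)-g(z)-G(z)(x-z)$. Norms are Euclidean for vectors and operator norms for matrices. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\xi,\xi_1,\xi_2,\dots$ for independent standard normal variables.

**Threat Model and Certification Goal.** Fix $R,\sigma>0$. A *defense* is any rule that assigns a predictor $h=h_f:\mathbb R^d\to\mathbb R^k$ to each $f\in\mathcal F_k$. The rule may depend on $R$ and $\sigma$. The predictor receives $x=z+\delta$ with $\|\delta\|\le R$ and is not told $z$. A certificate restricts $h(z+\delta)$ in terms of the statistics at $z$, and it must hold for all $f$, $z$ and $\delta$. Gaussian averaging is the defense $h=g$.

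## 4 Certification over All Defenses

### 4.1 Certificate Specifications

**Variance and Gradient Certificates.** We ask for the smallest $\Delta$ such that

$$\|h(z+\delta)-g(z)\|\le\Delta, \tag{4}$$

where $\Delta$ is a function of $\|C(z)\|$ or of the pair $(\|G(z)\|,\|V(z)\|)$. For $k=1$ these are the two unbounded settings of Zhang and Frank.

The center $g(z)$ is natural even when $h\ne g$. For $k=1$ and $c>0$, maximizing over $y$ shows that (4) with $\Delta=\sqrt{cC}$ is equivalent to

$$(h(z+\delta)-y)^2\le(1+c)\,\mathbb E_{p_z}(f-y)^2\quad\text{for every label }y.$$

Thus $1+c$ bounds the ratio of squared error under attack to squared error under noise.

**Covariance Certificates.** A stronger requirement certifies every linear readout by its own variance:

$$|\theta^\top(h(z+\delta)-g(z))|^2\le c\;\theta^\top C(z)\theta\quad\text{for all }\theta\in\mathbb R^k. \tag{5}$$

This confines the prediction to an ellipsoid. By (1), Gaussian averaging satisfies (5) with $c=e^{r^2}-1$.

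### 4.2 Methodology: Intersecting Certified Sets

Any $z$ within distance $R$ of the received input $x$ could be the clean input. A certificate is therefore achievable exactly when, for every $f$ and $x$, the sets it assigns to these points $z$ have a common element. Our upper bounds construct such an element. Our lower bounds give functions for which smaller sets fail to intersect.

## 5 Optimal Defenses

### 5.1 Warm-up: The Optimal Variance Certificate

For scalar $f$, define the quantiles

$$Q_x(t)=\inf\{y:\mathbb P_{p_x}(f\le y)\ge\Phi(t)\}.$$

The mean is $\int Q_x\varphi$ and the median is $Q_x(0)$. The optimal rule trims softly between the two:

$$h^{\rm sech}(x)=\int Q_x(t)\,q_r(t)\,dt,\qquad q_r(t)=\frac{\varphi(t)\operatorname{sech}(rt)}{\mathbb E\operatorname{sech}(r\xi)}. \tag{6}$$

**Proposition 5.1 (Variance Certificate).** *In every input dimension,*

$$|h^{\rm sech}(z+\delta)-g(z)|\le\sqrt{(K(r)-1)\,C(z)}.$$

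*Every variance certificate of every defense satisfies $\Delta(C)\ge\sqrt{(K(r)-1)C}$ for all $C\ge0$.*

*Proof Sketch.* An attack shifts the argument of each quantile by at most $r$, and Cauchy–Schwarz gives the upper bound. The hard function is a hyperbolic tangent of one coordinate. Appendix B has the full proof. ∎

### 5.2 Incorporating the Gradient

We now use $G$ and allow any number of outputs. Define

$$D(z)=\max_{\|\theta\|=1}\Big\{R\,\|G(z)^\top\theta\|+\sqrt{\kappa(r)\,\theta^\top V(z)\theta}\Big\}.$$

**Theorem 5.2 (Gradient Certificate).** *Let $d,k\ge1$.*

1. *For every $f\in\mathcal F_k$ and every $x$, the closed balls with centers $g(z)$ and radii $D(z)$, taken over $\|z-x\|\le R$, have a common point. Let $h^\cap(x)$ be the common point nearest to $g(x)$. Then*
$$\|h^\cap(z+\delta)-g(z)\|\le\min\Big\{R\|G(z)\|+\sqrt{\kappa(r)\|V(z)\|},\ \sqrt{(K(r)-1)\|C(z)\|}\Big\}.$$
2. *Every certificate $\Delta(\|G\|,\|V\|)$ of every defense satisfies $\Delta(\gamma,v)\ge R\gamma+\sqrt{\kappa(r)v}$ for all $\gamma,v\ge0$. Every certificate $\Delta(\|C\|)$ satisfies $\Delta(v)\ge\sqrt{(K(r)-1)v}$.*

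*Proof Sketch.* We compare two candidate clean inputs by a sharp trapezoid rule, which uses the gradients at both. This is why the remainder is cubic. A Kirszbraun-type lemma turns these pairwise comparisons into a common point with no loss. The hard function is a linear function plus a hyperbolic tangent. See Appendix C. ∎

Inverting the bounds and using (3) gives the largest radius at which a tolerance $\epsilon$ can be certified.

**Corollary 5.3 (Certified Radii).** *Let $k=1$.*

1. *From the variance alone, the optimal radius is $\sigma K^{-1}(1+\epsilon^2/C)$. Its ratio to the radius given by (1) tends to $\sqrt2$ as $\epsilon^2/C\to\infty$.*
2. *If $G=0$ and $\epsilon^2/C\to0$, the optimal radius is asymptotic to $\sigma(3\epsilon^2/(2C))^{1/6}$. The radius given by (1) is asymptotic to $\sigma(2\epsilon^2/C)^{1/4}$, so the ratio is unbounded.*

### 5.3 Covariance Ellipsoid Setting

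For ellipsoids, two-point examples no longer determine the answer. Put $N=k+1$ and $\beta=r\sqrt{N/k}$, and define

$$K_k(r)=\frac{e^{\beta^2/2}}{\mathbb E\big[\big(\frac1N\sum_{i=1}^Ne^{\beta\xi_i}\big)^{-1}\big]}. \tag{7}$$

Rotating $(\xi_1,\xi_2)$ by $45^\circ$ shows that $K_1=K$.

**Theorem 5.4 (Covariance Certificate).** *For all $d$ and $k$, some defense satisfies (5) with $c=K_k(r)-1$. If $d\ge k$, no defense satisfies (5) with a smaller constant.*

The hard function is a single softmax layer whose weight vectors form a regular simplex. The next result compares $K_k$ with the constant for Gaussian averaging.

**Proposition 5.5 (Threshold).** *Let $\ell=\sqrt{2\log(k+1)}$. For all $k$ and $r$,*

$$\log K_k(r)\le r^2-\tfrac12(r-\ell)_+^2. \tag{8}$$

*Let $k\to\infty$. If $\limsup r/\ell<1$, then $K_k(r)/e^{r^2}\to1$. If $r/\ell$ has a finite limit that is at least $1$, then (8) is an equality up to $o(r^2)$.*

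A linear scalar defense can be applied to each output coordinate, and it then commutes with linear readouts. Taking $k=d$ therefore limits what can be gained by changing the averaging distribution or by using signed kernels.

**Corollary 5.6 (Linear Defenses).** *Suppose $f\mapsto h_f$ is linear on $\mathcal F_1$. A certificate $\sqrt{cC}$ requires $c\ge K_d(r)-1$. A certificate $R\|G\|+\sqrt{cV}$ requires $c\ge K_d(r)-1-r^2$. Hence, for fixed $r$, both constants in (1) are asymptotically optimal among linear defenses as $d\to\infty$.*

These three results are proved in Appendix D.

### 5.4 Prediction-Centered Setting

Zhang and Frank emphasize certificates centered at the deployed prediction. The gains in Corollary 5.3 persist under this requirement. The triangle inequality gives $\|h^\cap(z+\delta)-h^\cap(z)\|\le2D(z)$, which is still cubic when $G=0$. For the trimmed mean,

$$|h^{\rm sech}(z+\delta)-h^{\rm sech}(z)|\le\Big(\sqrt{K-1}+\sqrt{Ke^{-r^2/2}-1}\Big)\sqrt{C(z)}, \tag{9}$$

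and the factor in parentheses is $(1+o(1))\sqrt K$ as $r\to\infty$.

A lower bound that does not refer to $g(z)$ must exclude the defense that always predicts zero. Call a scalar defense *equivariant* if $h_{f(\cdot+u)+b}=h_f(\cdot+u)+b$ for all $u\in\mathbb R^d$ and $b\in\mathbb R$. Mean, median and trimmed-mean smoothing are equivariant, as are $h^{\rm sech}$ and $h^\cap$. Define

$$\Theta(t)=\sum_{j\in\mathbb Z}\varphi(t-2rj),\qquad J(r)=\int_0^{2r}\frac{\Theta'(t)^2}{\Theta(t)}\,dt .$$

**Theorem 5.7 (Narrowest Certified Interval).** *We have $J(r)<1$. There is an equivariant weighted average of quantiles whose values on $\{z+\delta:\|\delta\|\le R\}$ always lie in an interval of half-width*

$$r\sqrt{\frac{C(z)}{1-J(r)}}.$$

*No equivariant defense guarantees a smaller half-width at any value of $C(z)$. Moreover, $J(r)=O(r^{-2}e^{-\pi^2/r^2})$ as $r\to0$, and $r^2/(1-J(r))\ge(\pi/8-o(1))K(r)$ as $r\to\infty$.*

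The proof is in Appendix E. A prediction-centered certificate supplies such an interval. Hence (9) is optimal among equivariant defenses up to a constant factor for large $r$.

## 6 Estimation and Scope

The predictor (6) can be estimated by sorting $n$ independent noisy outputs and using the empirical quantiles in place of $Q_x$. The error is at most $\sup(q_r/\varphi)$ times the $L^1$ distance between the empirical and true distribution functions. If $|f|\le M$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) therefore bounds the error at a given input by

$$K(r)e^{-r^2/2}\,M\sqrt{2\log(2/\alpha)/n}$$

with probability at least $1-\alpha$. The prefactor $K(r)e^{-r^2/2}$ is $O(1+r)$ and does not depend on $d$.

Like (1), our certificates are stated in terms of population statistics. Unlike Gaussian averaging, our defenses are tuned to the radius $R$. We give no efficient algorithm for the intersection defenses of Theorems 5.2 and 5.4. For scalar outputs, however, $h^{\rm sech}$ already attains the optimal gradient certificate whenever $\sigma^2\|G\|^2\ge r^2C/(K-1)$ (Appendix B). We do not determine the exact prediction-centered constant, or the optimum for certificates that also use the mean and a bound $M$.

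## 7 Numerical Comparison

Table 1 gives rounded values of the scalar constants. No proof depends on them.

**Table 1.** Scalar certificate constants. Smaller is better.

| Quantity | Defense | $r=0.5$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|---|
| Coefficient of $\sqrt C$ | Gaussian average, (1) | 0.53 | 1.31 | 7.32 | 90.0 |
| | Median, with Cantelli | 1.50 | 2.30 | 6.55 | 27.2 |
| | Optimal, Proposition 5.1 | 0.51 | 1.11 | 3.68 | 15.5 |
| Coefficient of $\sqrt V$ | Gaussian average, (1) | 0.18 | 0.85 | 7.04 | 90.0 |
| | Optimal, Theorem 5.2 | 0.08 | 0.47 | 3.09 | 15.2 |
| Half-width over $\sqrt C$, free center | Optimal, Theorem 5.7 | 0.50 | 1.00 | 2.70 | 11.0 |

## Impact Statement

These results describe which robustness guarantees can be obtained from variances and gradients. They concern stability under $\ell_2$ perturbations and do not by themselves establish that a model is accurate.

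---

# Appendix

Appendix A collects facts about $K$ and Gaussian quantiles. Appendices B to E prove the results of Sections 5.1 to 5.4 in order. Replacing $f$ by $f(\sigma\,\cdot)$, we assume throughout that $\sigma=1$ and $R=r$.

## A Useful Lemmas

**Lemma A.1.** *Let $w_r(s)=q_r(s-r)/\varphi(s)$ and $\rho_r(s)=w_r(s)-1-rs$. Then*

$$w_r(s)=K\big(1+\tanh(r(s-r))\big),\qquad \mathbb E\rho_r(\xi)=\mathbb E[\xi\rho_r(\xi)]=0,\qquad\mathbb E\rho_r(\xi)^2=\kappa .$$

*Also $\operatorname{Var}w_r(\xi)=K-1$, $\;1+r^2<K<e^{r^2}$, and (3) holds.*

*Proof.* We have $q_r(t)=Ke^{-r^2/2}\varphi(t)\operatorname{sech}(rt)$. Hence

$$q_r(t)/\varphi(t+r)=Ke^{rt}\operatorname{sech}(rt)=K(1+\tanh rt).$$

Since $q_r$ is an even probability density,

$$\mathbb Ew_r(\xi)=1,\qquad\mathbb E[\xi w_r(\xi)]=r,\qquad\mathbb Ew_r(\xi)^2=\int q_r(t)\,K(1+\tanh rt)\,dt=K.$$

The moment identities follow. The function $w_r$ is not affine, so $\kappa>0$. Jensen's inequality gives $\mathbb E\operatorname{sech}(r\xi)>1/\mathbb E\cosh(r\xi)=e^{-r^2/2}$, so $K<e^{r^2}$.

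The expansion $\operatorname{sech}u=1-u^2/2+5u^4/24-61u^6/720+O(u^8)$ gives $m=1-r^2+r^4-\frac53r^6+O(r^8)$. Inverting it gives the first part of (3). The second part follows from $r\,\mathbb E\operatorname{sech}(r\xi)\to\varphi(0)\int\operatorname{sech}=\sqrt{\pi/2}$. ∎

**Lemma A.2.** *The function $\kappa(r)/r^2$ is nondecreasing. In particular, $K$ and $\kappa$ are strictly increasing.*

*Proof.* Let $s=r^2$ and $U=s+\sqrt s\,\xi$. A Gaussian change of measure gives $\mathbb E\tanh U=1-m$. The density of $U$ is $e^u$ times an even function. Therefore

$$\mathbb E[\psi(U)\tanh U]=\mathbb E[\psi(U)\tanh^2U]$$

for every bounded even $\psi$. Taking $\psi=1$ gives $\operatorname{Var}\tanh U=m(1-m)$.

Next use $\frac d{ds}\mathbb EF(U)=\mathbb E[F'(U)+\frac12F''(U)]$ with $F=\tanh$, and take $\psi=\operatorname{sech}^2$:

$$-\frac{dm}{ds}=\mathbb E[\operatorname{sech}^2U\,(1-\tanh U)]=\mathbb E\operatorname{sech}^4U.$$

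The Gaussian Poincaré inequality gives $m(1-m)\le s\,\mathbb E\operatorname{sech}^4U$. Dividing by $m^2$ yields $K-1\le s\,dK/ds$. Thus $(K-1)/s=1+\kappa/r^2$ is nondecreasing. ∎

**Lemma A.3 (Chiang et al., 2020).** *If $\|\delta\|\le r$, then $Q_z(t-r)\le Q_{z+\delta}(t)\le Q_z(t+r)$.*

*Proof.* The set $\{f\le Q_z(t+r)\}$ has $p_z$-mass at least $\Phi(t+r)$. By the Neyman–Pearson lemma, its $p_{z+\delta}$-mass is at least $\Phi(t)$. This gives the right inequality. Exchanging the two points gives the left one. ∎

## B Proofs for Section 5.1

*Proof of Proposition 5.1.* The variable $Q_z(\xi)$ has the law of $f$ under $p_z$. By Lemma A.3 and the evenness of $q_r$,

$$\mathbb E[Q_z(\xi)w_r(-\xi)]\le h^{\rm sech}(z+\delta)\le\mathbb E[Q_z(\xi)w_r(\xi)]. \tag{10}$$

The variables $w_r(\pm\xi)$ have mean $1$ and variance $K-1$. By Cauchy–Schwarz, both endpoints lie within $\sqrt{(K-1)C(z)}$ of $g(z)$.

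For the lower bound, take $f(x)=b\tanh(rx_1)$ with $b\ge0$, and let $z_\pm=\pm re_1$. Under $p_{z_-}$ we may write $x_1=\xi-r$, so that $f=b(mw_r(\xi)-1)$. Since $f$ is odd,

$$C(z_\pm)=b^2m^2(K-1)=:C,\qquad g(z_\pm)=\pm b(1-m)=\pm\sqrt{(K-1)C}.$$

Both points can be perturbed to $0$, and $h(0)$ is at distance at least $\sqrt{(K-1)C}$ from one of the two means. Varying $b$ gives every $C\ge0$. ∎

*The gradient bound for $h^{\rm sech}$.* Put $\gamma'=\mathbb E[\xi Q_z(\xi)]$. The monotone coupling of two laws maximizes their covariance, so $\gamma'\ge\|G(z)\|$. Substituting $w_r(s)=1+rs+\rho_r(s)$ into (10) gives

$$|h^{\rm sech}(z+\delta)-g(z)|\le r\gamma'+\sqrt{\kappa\,(C-\gamma'^2)}.$$

The right side decreases in $\gamma'$ once $\gamma'^2\ge r^2C/(K-1)$. If $\|G\|$ lies in this range, we may therefore replace $\gamma'$ by $\|G\|$, as claimed in Section 6.

## C Proofs for Section 5.2

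**Lemma C.1 (Trapezoid Bound).** *Let $f$ be scalar, and let $z'=z+2tu$ with $\|u\|=1$ and $t>0$. Then*

$$\big|g(z')-g(z)-t\,(G(z)+G(z'))u\big|\le\sqrt{\kappa(t)}\,\Big(\sqrt{V(z)}+\sqrt{V(z')}\Big).$$

*Proof.* Let $\nu$ be the law of $\frac{z+z'}2+Tu+e_\perp$, where $T\sim q_t$ and $e_\perp$ is an independent standard Gaussian vector in $u^\perp$. Its density relative to $p_z$ is $w_t(\langle x-z,u\rangle)$. Hence

$$\mathbb E_\nu f=g(z)+t\,G(z)u+\mathbb E_{p_z}\big[f(x)\,\rho_t(\langle x-z,u\rangle)\big].$$

By Lemma A.1, the factor $\rho_t(\langle x-z,u\rangle)$ is orthogonal under $p_z$ to every affine function of $x$. We may thus replace $f$ by its residual in the last term, which is then at most $\sqrt{\kappa(t)V(z)}$ in absolute value.

Since $q_t$ is even, the density of $\nu$ relative to $p_{z'}$ is $w_t(\langle x-z',-u\rangle)$. The same argument gives $|\mathbb E_\nu f-g(z')+tG(z')u|\le\sqrt{\kappa(t)V(z')}$. The triangle inequality completes the proof. ∎

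**Lemma C.2 (Intersection of Balls).** *Let $u_i$ lie in the unit ball of $\mathbb R^d$, and let $y_i\in\mathbb R^k$ and $D_i\ge0$. Suppose that*

$$\|y_i-y_j\|\le\tfrac12(D_i+D_j)\,\|u_i-u_j\|\quad\text{for all }i,j.$$

*Then the closed balls with centers $y_i$ and radii $D_i$ have a common point.*

*Proof.* By compactness we may assume that the family is finite. Let $y^*$ minimize $\max_i(\|y-y_i\|^2-D_i^2)$, and let $\mu$ be the minimum value. The subgradient condition gives $y^*=\sum_i\lambda_iy_i$ for a probability vector $\lambda$ supported on the indices that attain the maximum.

Draw $(u,y,D)$ and $(u',y',D')$ independently according to $\lambda$. Then $\mu=\frac12\mathbb E\|y-y'\|^2-\mathbb ED^2$. We have $\|u-u'\|^2\le2(1-\langle u,u'\rangle)$ and $(D+D')^2=(D-D')^2+4DD'$. Therefore

$$\begin{aligned}
\tfrac12\mathbb E\|y-y'\|^2&\le\tfrac14\,\mathbb E\big[(D+D')^2(1-\langle u,u'\rangle)\big]\\
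&\le\tfrac12\mathbb E(D-D')^2+(\mathbb ED)^2-\|\mathbb E[Du]\|^2\\
&=\mathbb ED^2-\|\mathbb E[Du]\|^2 .
\end{aligned}$$

Thus $\mu\le0$, and $y^*$ lies in every ball. ∎

*Proof of Theorem 5.2.* **Part 1.** Fix $x$ and distinct points $z,z'$ within distance $r$ of it. Put $t=\|z-z'\|/2\le r$. Lemma A.2 gives $\sqrt{\kappa(t)}\le(t/r)\sqrt{\kappa(r)}$. Applying Lemma C.1 to $\theta^\top f$ and maximizing over unit vectors $\theta$ yields

$$\|g(z)-g(z')\|\le\frac{\|z-z'\|}{2r}\,\big(D(z)+D(z')\big).$$

Lemma C.2, with $u_z=(z-x)/r$, shows that the balls intersect. Their intersection is compact and convex, so $h^\cap(x)$ is well defined and lies within $D(z)$ of $g(z)$.

Clearly $D\le r\|G\|+\sqrt{\kappa\|V\|}$. Cauchy–Schwarz and $C=GG^\top+V$ give $D^2\le(r^2+\kappa)\|C\|=(K-1)\|C\|$.

**Part 2.** Given $\gamma,v\ge0$, put $b=\sqrt{v/\kappa}$ and

$$f(x)=(\gamma-rb)\,x_1+bK\tanh(rx_1).$$

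Under $p_{z_-}$, with $x_1=\xi-r$, Lemma A.1 gives $K\tanh(rx_1)=1-K+r\xi+\rho_r(\xi)$. Consequently

$$f=-(r\gamma+b\kappa)+\gamma\xi+b\rho_r(\xi).$$

Since $f$ is odd, both $z_+$ and $z_-$ have gradient $\gamma e_1$ and residual variance $v$. Their means are $\pm(r\gamma+\sqrt{\kappa v})$. The value $h(0)$ cannot be closer than $r\gamma+\sqrt{\kappa v}$ to both.

For $k>1$, multiply $f$ by a fixed unit vector. Doing the same with the function of Appendix B proves the claim about $\Delta(\|C\|)$. ∎

## D Proofs for Section 5.3

We use the following result. Mulgund derives it from a theorem of Milman, Nakamura and Tsuji and also proves it directly.

**Product inequality (Mulgund, 2026, Lemma 4.1).** *Let $(Y_1,\dots,Y_N)$ be a centered, possibly degenerate, Gaussian vector with unit variances. Let $\chi_i:\mathbb R\to[0,\infty)$ be bounded and log-concave, with $\mathbb E\chi_i(\xi)>0$ and $\mathbb E[\xi\chi_i(\xi)]=0$. Then $\mathbb E\prod_i\chi_i(Y_i)\ge\prod_i\mathbb E\chi_i(\xi)$.*

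For points $z_1,\dots,z_N$ and a probability vector $\lambda$, define

$$H_\lambda=\Big(\sum_i\lambda_i/p_{z_i}\Big)^{-1},\qquad\mathcal I(\lambda)=\int H_\lambda .$$

**Lemma D.1.** *If $\|z_i\|\le r$ for all $i$, then $\mathcal I(\lambda)\ge1/K_k(r)$. Equality holds when $\lambda$ is uniform and the $z_i$ form a centered regular simplex of circumradius $r$.*

*Proof.* The common Gaussian coordinate in Step 1 and the tilting in Step 2 follow Mulgund's method.

**Step 1 (Reduction to a Laplace transform).** The weighted harmonic mean is concave and homogeneous of degree one. Hence marginalizing a coordinate out of the densities can only increase $\mathcal I$. By appending the coordinate $\sqrt{r^2-\|z_i\|^2}$ to $z_i$, we may therefore assume that $\|z_i\|=r$ for all $i$. With $X$ a standard Gaussian vector, symmetry of $X$ gives

$$\mathcal I(\lambda)=e^{-r^2/2}\,\mathbb E\Big(\sum_i\lambda_ie^{\langle z_i,X\rangle}\Big)^{-1}.$$

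Now let $v_i=(z_i,r/\sqrt k)/\beta$. These are unit vectors whose last coordinate is $N^{-1/2}$. The additional Gaussian coordinate multiplies the expectation by $e^{r^2/(2k)}$, so

$$\mathcal I(\lambda)=e^{-\beta^2/2}\,\mathbb E\Big(\sum_i\lambda_ie^{\beta\langle v_i,X\rangle}\Big)^{-1}.$$

For the regular simplex, $\langle z_i,z_j\rangle=-r^2/k$ when $i\ne j$. The $v_i$ are then orthonormal, which proves the equality claim.

Put $F_\tau(s)=\exp(-\tau e^{\beta s})$. It suffices to prove, for all $\tau_i\ge0$ with average $\bar\tau$, that

$$\mathbb E\prod_iF_{\tau_i}(\langle v_i,X\rangle)\ge\big(\mathbb EF_{\bar\tau}(\xi)\big)^N. \tag{11}$$

Indeed, the lemma follows by taking $\tau_i=t\lambda_i$ and integrating over $t>0$.

**Step 2 (Centering).** Let $L_\tau(\eta)=\log\mathbb E[F_\tau(\xi)e^{\eta\xi}]$. The measure $F_\tau\varphi$ has full support and all exponential moments. Thus $L_\tau''>0$, and $L_\tau'$ maps $\mathbb R$ onto $\mathbb R$. Define

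$$\psi_\tau(b)=\tfrac12b^2+\min_\eta\,\big(L_\tau(\eta)-\eta b\big).$$

The minimizer $\eta$ solves $L'_\tau(\eta)=b$, and $\psi_\tau'(b)=b-\eta$. Taking $\eta=b$ and using $F_\tau\le1$ shows that $\psi_\tau\le0$. Hence

$$\Psi(y)=\sum_i\psi_{\tau_i}(\langle v_i,y\rangle)-\tfrac12\|y\|^2$$

has a maximizer $y$. Put $b_i=\langle v_i,y\rangle$, let $\eta_i$ solve $L_{\tau_i}'(\eta_i)=b_i$, and put $a_i=b_i-\eta_i$. Stationarity gives $y=\sum_ia_iv_i$.

Define the log-concave functions $\chi_i(s)=F_{\tau_i}(s+b_i)e^{-a_is}$. With $t=s+b_i$,

$$\chi_i(s)\varphi(s)=e^{b_i^2/2-\eta_ib_i}\,F_{\tau_i}(t)\,e^{\eta_it}\varphi(t).$$

It follows that $\mathbb E\chi_i(\xi)=e^{\psi_{\tau_i}(b_i)}$ and $\mathbb E[\xi\chi_i(\xi)]=0$.

Since $F_\tau$ is nonincreasing, $L_\tau'(\eta)\le\eta$, so $a_i\le0$. This makes $\chi_i$ bounded when $\tau_i>0$. When $\tau_i=0$, we have $\chi_i=1$. Shifting $X$ by $y$ and applying the product inequality gives

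$$\mathbb E\prod_iF_{\tau_i}(\langle v_i,X\rangle)=e^{-\|y\|^2/2}\,\mathbb E\prod_i\chi_i(\langle v_i,X\rangle)\ge e^{\max\Psi}.$$

**Step 3 (Unequal weights).** Let $\mu$ be the probability measure proportional to $F_{\bar\tau}\varphi$, and let $b$ be its mean. For all $\tau\ge0$ and all $\eta$, Jensen's inequality gives

$$\begin{aligned}
L_\tau(\eta)-\eta b&=L_{\bar\tau}(0)+\log\int e^{\eta(s-b)-(\tau-\bar\tau)e^{\beta s}}\,d\mu(s)\\
&\ge L_{\bar\tau}(0)-(\tau-\bar\tau)\int e^{\beta s}\,d\mu(s).
\end{aligned}$$

The point $y_0=(0,\dots,0,b\sqrt N)$ satisfies $\langle v_i,y_0\rangle=b$ for all $i$. Since $\sum_i(\tau_i-\bar\tau)=0$,

$$\Psi(y_0)=\sum_i\min_\eta\big(L_{\tau_i}(\eta)-\eta b\big)\ge NL_{\bar\tau}(0).$$

This proves (11). ∎

*Proof of Theorem 5.4.* **Upper bound.** Translate so that the received input is $0$. The sets defined by (5) with $c=K_k-1$ are compact convex subsets of $\mathbb R^k$. By Helly's theorem, it suffices to intersect those belonging to any $N$ points $z_1,\dots,z_N$ of norm at most $r$.

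We have $H_\lambda\le N\max_jp_{z_j}$ for every $\lambda$, and $\int p_{z_j}^2/p_{z_i}<\infty$ for all $i,j$. Hence $\mathcal I$ is continuous on the probability simplex and can be differentiated under the integral. Let $\lambda$ minimize it. Its derivative toward the $i$th vertex is

$$\mathcal I(\lambda)-\int H_\lambda^2/p_{z_i}\ge0.$$

The probability density $\nu=H_\lambda/\mathcal I(\lambda)$ therefore satisfies

$$\int\nu^2/p_{z_i}\le1/\mathcal I(\lambda)\le K_k\quad\text{for every }i.$$

By Cauchy–Schwarz, for all $\theta$ and $i$,

$$\big|\theta^\top(\mathbb E_\nu f-g(z_i))\big|^2=\big|\operatorname{Cov}_{p_{z_i}}(\theta^\top f,\ \nu/p_{z_i})\big|^2\le(K_k-1)\,\theta^\top C(z_i)\theta .$$

So $\mathbb E_\nu f$ lies in all $N$ sets.

**Lower bound.** Since $d\ge k$, we can take the $z_i$ to form a centered regular simplex of circumradius $r$. Let $\lambda$ be uniform, and write $H=H_\lambda$ and $\mathcal I=1/K_k$. The harmonic–arithmetic mean inequality gives $\mathcal I<1$. Define

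$$f_i(x)=\frac{H(x)}{p_{z_i}(x)}-1=\frac{Ne^{-\langle z_i,x\rangle}}{\sum_je^{-\langle z_j,x\rangle}}-1 .$$

The map $f=(f_1,\dots,f_N)$ takes values in $\{y:\sum_iy_i=0\}$, which we identify with $\mathbb R^k$.

The numbers $\int H^2/p_{z_i}$ are equal by symmetry, and their average is $\mathcal I$. Under $p_{z_i}$, the coordinate $f_i$ thus has mean $\mathcal I-1$ and variance $\mathcal I(1-\mathcal I)$. Applying (5) at $z_i$ to the $i$th coordinate gives

$$h_i(0)\le\mathcal I-1+\sqrt{c\,\mathcal I(1-\mathcal I)}.$$

The left sides sum to zero. Hence $c\ge(1-\mathcal I)/\mathcal I=K_k-1$. ∎

*Proof of Proposition 5.5.* Let $Z=\frac1N\sum_ie^{\langle z_i,X\rangle}$ for the regular simplex, so that $K_k=e^{r^2/2}/\mathbb EZ^{-1}$. For $0<s\le1$, Jensen's inequality and subadditivity of $t^s$ give

$$1/\mathbb EZ^{-1}\le(\mathbb EZ^s)^{1/s}\le N^{(1-s)/s}e^{sr^2/2}.$$

Taking $s=\min(1,\ell/r)$ proves (8).

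For the converse, let $k\to\infty$ with $r=O(\ell)$, so that $\beta^2-r^2\to0$. Put $A_i=e^{\beta\xi_i-\beta^2/2}$ and $W=\frac1N\sum_iA_i$. Then $K_k=e^{\beta^2}/\mathbb EW^{-1}$. Fix $a,\varepsilon\in(0,1)$, and set

$$B=e^{a\beta\ell-\beta^2/2},\qquad\mu=\mathbb E\min(A_1,B)\le1.$$

We have $\mu/B\ge\Phi(-a\ell)=N^{-a^2-o(1)}$. The multiplicative Chernoff bound for the variables $\min(A_i,B)/B$ gives

$$\mathbb P\big(W\le(1-\varepsilon)\mu\big)\le\exp\big(-\tfrac12\varepsilon^2N^{1-a^2-o(1)}\big).$$

Also $\mathbb EW^{-2}\le\mathbb EA_1^{-2}=e^{3\beta^2}=N^{O(1)}$. By Cauchy–Schwarz, the event above contributes $o(1)$ to $\mathbb EW^{-1}$. As $\varepsilon$ is arbitrary, $K_k\ge(1-o(1))e^{r^2}\mu$.

If $\limsup r/\ell<1$, choose $a$ above this limit. Then $\mu\ge\Phi(a\ell-\beta)\to1$. In the remaining case, use

$$\mu\ge B\,\Phi(-a\ell)=\exp\big(-\tfrac12(\beta-a\ell)^2-o(\ell^2)\big)$$

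and let $a\uparrow1$. ∎

*Proof of Corollary 5.6.* Apply the defense to each coordinate of $f\in\mathcal F_d$. Linearity gives $\theta^\top h_f=h_{\theta^\top f}$, so the scalar certificate $\sqrt{cC}$ implies (5). Theorem 5.4 then gives $c\ge K_d-1$. The gradient claim follows from $r\|G\|+\sqrt{cV}\le\sqrt{(r^2+c)C}$. The limit follows from Proposition 5.5. ∎

## E Proofs for Section 5.4

*Proof of (9).* Cauchy–Schwarz gives $|h^{\rm sech}(z)-g(z)|^2\le C(z)\big(\int q_r^2/\varphi-1\big)$. Moreover $\int q_r^2/\varphi\le\sup(q_r/\varphi)=Ke^{-r^2/2}$. Combine this with Proposition 5.1. ∎

*Proof of Theorem 5.7.* **Step 1 (The hard function).** Define

$$P(t)=t+\frac{\Theta'(t)}{\Theta(t)}=\frac{\sum_j2rj\,\varphi(t-2rj)}{\Theta(t)}.$$

The function $P$ is odd and satisfies $P(t+2r)=P(t)+2r$. Pairing the terms $j$ and $-j$ shows that $P\ge0$ on $[0,\infty)$. Furthermore,

$$\sum_{j\in\mathbb Z}(P\varphi)(t+2rj)=-\Theta'(t)+\frac{\Theta'(t)}{\Theta(t)}\,\Theta(t)=0. \tag{12}$$

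Hence $P$ is orthogonal in $L^2(\varphi)$ to every bounded $2r$-periodic function, including $\Theta'/\Theta$. Therefore

$$v:=\mathbb EP(\xi)^2=\mathbb E[\xi P(\xi)]=1-\int_{\mathbb R}\frac{\Theta'}{\Theta}\,\varphi'=1-J.$$

In particular, $J<1$.

**Step 2 (Lower bound).** Take $f(x)=bP(x_1)$ with $b\ge0$, so that $C(0)=b^2v$. Since $f(\cdot+2re_1)=f+2rb$, equivariance forces

$$h(re_1)-h(-re_1)=2rb=2r\sqrt{C(0)/v}.$$

**Step 3 (Upper bound).** Define

$$\tilde q(t)=\frac{2r}v\sum_{j\ge0}(P\varphi)\big(t+(2j+1)r\big).$$

By (12) and the oddness of $P$, this function is even. It is nonnegative for $t\ge0$, and hence everywhere. Summing the Gaussian tails gives $\tilde q(t)=O_r\big((1+|t|)\,\varphi(|t|+r)\big)$, which makes all the integrals below absolutely convergent. Telescoping gives

$$\tilde q(t-r)-\tilde q(t+r)=\frac{2r}v\,P(t)\varphi(t).$$

Multiplying by $t$ and integrating shows that $\int\tilde q=1$.

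The defense $h(x)=\int Q_x(t)\tilde q(t)\,dt$ is therefore equivariant. By Lemma A.3, its values on the ball around $z$ lie between $\int Q_z(t-r)\tilde q(t)\,dt$ and $\int Q_z(t+r)\tilde q(t)\,dt$. Since $\mathbb EP(\xi)=0$, the length of this interval is

$$\frac{2r}v\,\mathbb E[Q_z(\xi)P(\xi)]\le2r\sqrt{C(z)/v}.$$

**Step 4 (Asymptotics).** Poisson summation gives

$$2r\,\Theta(t)=1+2\sum_{n\ge1}e^{-\pi^2n^2/(2r^2)}\cos(\pi nt/r),$$

so $J=O(r^{-2}e^{-\pi^2/r^2})$ as $r\to0$.

For large $r$, let $T(t)$ round $t$ to the nearest point of $2r\mathbb Z$. The difference $T-P$ is bounded and periodic, so it is orthogonal to $P$. Hence

$$v\le\mathbb ET(\xi)^2=(8+o(1))\,r^2\,\Phi(-r).$$

By (3), $1/\Phi(-r)\sim\pi K(r)$. This gives $r^2/v\ge(\pi/8-o(1))K(r)$. ∎
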